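\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{int}

\begin{document}
\title{Endpoint Invariance in Several Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set-valued voting rule on a line is endpoint invariant if each of its endpoints stays in place as long as the numbers of voters on its two sides do not change. We study the counterpart of this axiom in $\R^d$, $d\ge2$: whether an alternative is chosen depends only on the distribution of the directions from it to the voters' peaks. Consider the nonempty- and convex-valued rules with this property that commute with translations and retain any chosen alternative when a sufficiently small share of the voters is replaced. For electorates with a positive density, these are exactly the nonempty-valued \textit{directional quantile rules}, which impose a quota on each halfspace through the alternative. For electorates with finitely many peaks and arbitrary real population shares, every efficient rule of this kind agrees with a directional quantile rule on the interior of the chosen set. Neither result assumes monotonicity or rotational symmetry. We also classify the endpoint-invariant rules on a finite line without assuming monotonicity.
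\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that a society must select a set of acceptable policies on the basis of its members' peaks. For policies on a line, \citet{NY} propose \textit{quantile rules}, which select the interval between two order statistics. Among their axioms is \textit{endpoint invariance}. Its rationale is that voters need not agree on distances, although they can agree on who lies to the left of a policy and who lies to the right. They combine it with several other axioms, including a monotonicity condition that allows them to apply the theorem of \citet{Moulin}.

We ask what this way of ignoring distances implies when there are several issues and monotonicity is not imposed. In $\R^d$, the side of $x$ on which a voter lies is the direction from $x$ to her peak. We call a rule \textit{direction invariant} if the distribution of these directions determines whether $x$ is chosen. On a line this distribution amounts to two numbers. For $d\ge2$ it is an infinite-dimensional object, and it can be evaluated in many ways. For instance, the geometric median and simplicial depth both depend only on directions.

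We show that three further requirements leave only one method of evaluation. The chosen set must be convex. A sufficiently small share of outliers must be unable to remove a chosen alternative. Shifting all peaks must shift the outcome. Our first theorem, for electorates with a positive density, states that the rule must then fix a quota $q(u)$ for each direction $u$, and choose $x$ when each halfspace through $x$ holds more than its quota of voters. It also determines which quota functions occur. None of the axioms mentions halfspaces or says that additional support helps an alternative.

Our second theorem treats efficient rules for finitely many peaks with real population shares. It reaches the same conclusion for the interior of the chosen set. No continuity in the locations of the peaks is assumed, and neither is the existence of interior points. The continuity and the interior points that the proof needs are derived from the axioms. An example shows that the restriction to interiors cannot be removed.

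Section \ref{rules} defines the rules, and Section \ref{axioms} presents the axioms and settles the case of a line. Section \ref{main} states the two theorems, and Section \ref{remarks} discusses their scope. Their proofs are in the Appendix.

\subsection{Related literature}
The closest work is \citet{NY}, from which we take the invariance principle and the view of a voting rule as a robust estimator. Their axiom resembles the uncompromisingness of \citet{BJ}, which also covers a peak that moves onto the outcome. In several dimensions, the strategy-proofness approach of the latter paper leads to coordinatewise rules.

The sets that we obtain are familiar. With a constant quota they are the depth regions of \citet{Tukey}, described by \citet{KM} as envelopes of directional quantiles. They are also supermajority cores under Euclidean preferences, and their nonemptiness goes back to \citet{Rado} and \citet{Greenberg}. Our nonemptiness argument is a variant of theirs. Our contribution is to show that the axioms force the quota form.

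Other foundations for spatial rules use different premises. \citet{BC} characterize the geometric median for three voters by Maskin monotonicity, anonymity and neutrality. \citet{NP} obtain a refinement of the Tukey median as an ex-ante Condorcet winner for a class of imprecise beliefs. \citet{Schnider} shows that combinatorial depth measures satisfying certain axioms, which include superadditivity or monotonicity, approximate Tukey depth within a constant factor. We use neither superadditivity nor monotonicity, allow directions to be treated unequally, and identify the form of the rule.

\section{Voting rules}\label{rules}

\subsection{Quantile rules on a line}
In the model of \citet{NY}, $n$ voters have single-peaked preferences on $a_1<\dots<a_K$. For a profile $P$, let $\tau_{(j)}(P)$ be the $j$-th smallest peak, and let $c_k(P)$ be the number of peaks at or below $a_k$, with $c_0(P)=0$. A quantile rule selects $[\tau_{(i)}(P),\tau_{(j)}(P)]$ for fixed ranks $2\le i\le(n+1)/2\le j\le n-1$.

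\subsection{Directional quantile rules}
Now let the alternatives be the points of $\R^d$, with $d\ge2$, and let $S$ be the unit sphere. A \textbf{profile} is a Borel probability measure $\mu$ on $\R^d$, the distribution of peaks. Anonymity and peak-onlyness are thus part of the model. We consider two domains:
\begin{itemize}
\item $\cM$, the profiles with an almost everywhere positive density;
\item $\cF$, the profiles with finite support and arbitrary real weights.
\end{itemize}
A social choice correspondence (SCC) assigns a nonempty set $F(\mu)\subseteq\R^d$ to each profile in its domain. We write $\mu+z$ for the profile $\mu$ shifted by $z$.

A \textbf{quota function} is an upper semicontinuous function $q:S\to[0,1)$. Let $H(x,u)=\{p\mid\ip{u}{p-x}\ge0\}$. The \textbf{directional quantile rule} with quota function $q$ is
\[
F^q(\mu)=\Big\{x\in\R^d\ \Big|\ \inf_{u\in S}\big[\mu(H(x,u))-q(u)\big]>0\Big\}.
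\]
Under Euclidean preferences, $H(x,u)$ contains the voters who oppose every step from $x$ in direction $-u$. Thus $q(u)$ is the threshold for blocking such a step. If $q$ is a constant $\alpha$, we write $F^\alpha$ and call the rule \textbf{symmetric}. It selects the points of Tukey depth greater than $\alpha$.

Whether $F^q$ has nonempty values depends on sums of quotas. A \textbf{circuit} is a minimal subset $C$ of $S$ with $0\in\conv C$. It has between $2$ and $d+1$ elements, and its proper subsets are linearly independent. We write $q(C)=\sum_{u\in C}q(u)$.

\section{Robustness}\label{axioms}
We begin on the line. Let $\gamma$ assign an alternative to every profile, as the lower or upper endpoint of an SCC does.

\begin{itemize}
\item[] \textbf{Endpoint invariance}: If $P$ and $P'$ have equally many peaks strictly below $\gamma(P)$, and equally many strictly above it, then $\gamma(P')=\gamma(P)$.
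\end{itemize}

This axiom alone comes within one step of implying monotonicity.

\begin{proposition}\label{line}
The function $\gamma$ is endpoint invariant if and only if there are sets $W_1,\dots,W_{K-1}\subseteq W_K=\{0,\dots,n\}$ such that
\begin{enumerate}
\item[(i)] if $k<K$, $c\in W_k$ and $c\le c'\le n$, then $c'\in W_{k+1}$;
\item[(ii)] $\gamma(P)=a_k$ for the least $k$ with $c_k(P)\in W_k$.
\end{enumerate}
In that case there is a generalized median $g$ such that $\gamma(P)$ is always $g(P)$ or the next alternative above it. Suppose in addition that $K\ge3$, and that raising every peak by one step, whenever this is possible, raises $\gamma$ by one step. Then $\gamma$ is an order statistic.
\end{proposition}

\begin{proof}
Endpoint invariance says that the event $\gamma=a_j$ depends only on $(c_{j-1},c_j)$. Suppose that $c_k(P)=c_k(P')$ and $\gamma(P)\le a_k<\gamma(P')$. Some profile has the counts of $P$ up to index $k$ and those of $P'$ from $k$ on. Its outcome would be both $\gamma(P)$ and $\gamma(P')$. Hence the event $\gamma\le a_k$ has the form $c_k\in W_k$. This gives (ii), and (i) holds because $\gamma\le a_k$ implies $\gamma\le a_{k+1}$. Conversely, under (i) and (ii), we have $\gamma=a_k$ exactly when $c_k\in W_k$ and $c_{k-1}\notin W_{k-1}$, where $W_0=\emptyset$.

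Let $w_k=\min(W_k\cup\{n+1\})$, and let $g(P)=a_k$ for the least $k$ with $c_k(P)\ge w_k$. This is the median of the peaks and $n+1$ fixed ballots, of which $n+1-w_k$ lie at or below $a_k$. The one-step bound follows from (i). Finally, apply the shift condition to profiles with peaks in $\{a_k,a_{k+1}\}$. It gives $W_k=W_{k+1}$ for $k\le K-2$. This common set is upward closed by (i), and $\gamma$ is not constant, so $\gamma=\tau_{(w_1)}$.
\end{proof}

In particular, if an interval-valued SCC has invariant endpoints, then the numbers of peaks on the two sides of \emph{any} alternative determine whether it is chosen. We carry this consequence to $\R^d$. Put $s(p)=p/|p|$ for $p\ne0$, and $s(0)=0$. The \textbf{view} $V_x\mu$ is the distribution of $s(p-x)$ when $p$ has distribution $\mu$. We abbreviate $V_0$ to $V$.

\begin{itemize}
\item[] \textbf{Direction invariance}: If $x\in F(\mu)$ and $V_x\mu'=V_x\mu$, then $x\in F(\mu')$.
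\item[] \textbf{Outlier robustness}: If $x\in F(\mu)$, there is $\varepsilon>0$ such that $x\in F(\mu')$ for every $\mu'$ in the domain with $\sup_B|\mu'(B)-\mu(B)|<\varepsilon$.
\end{itemize}

In the second axiom, a share of less than $\varepsilon$ of the voters may move anywhere. The number $\varepsilon$ may depend on both $x$ and $\mu$. The remaining axioms are standard.

\begin{itemize}
\item[] \textbf{Convexity}: $F(\mu)$ is convex.
\item[] \textbf{Translation neutrality}: $F(\mu+z)=F(\mu)+z$ for every $z\in\R^d$.
\item[] \textbf{Efficiency}: $F(\mu)\subseteq\conv\supp\mu$.
\end{itemize}

On the line, weak peak-robustness amounts to convexity together with inclusion of the Condorcet winner \citep[Lemma 1]{NY}. We keep only convexity, since a Condorcet winner need not exist when $d\ge2$. Efficiency is automatic on $\cM$.

\section{Main results}\label{main}

\begin{theorem}\label{dens}
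Let $d\ge2$. An SCC $F$ on $\cM$ satisfies \textit{convexity}, \textit{direction invariance}, \textit{outlier robustness} and \textit{translation neutrality} if and only if $F=F^q$ for a quota function $q$ such that
\begin{equation}\label{feas}
\begin{gathered}
q(u)+q(-u)<1\ \text{ for all }u\in S,\\
q(C)\le1\ \text{ for every circuit $C$ on which $q$ is positive.}
\end{gathered}
\end{equation}
\end{theorem}

One consequence is that an alternative chosen by two electorates is also chosen when they are merged. The axioms assume convexity among alternatives, and the main work of the proof is to convert it into this convexity among electorates. We consider the set of views at which an alternative is accepted. Wherever a ball touches the boundary of this set from inside at a positive view, the tangent hyperplane fixes the mass of a hemisphere. Hemispheres form only a $(d-1)$-parameter family, so all the curvature of the boundary can be detected by moving the alternative in $\R^d$. Convexity of the chosen sets then determines its sign.

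On $\cF$, outlier robustness is a much weaker form of continuity. If every peak moves slightly, the new profile is typically at the maximal distance from the old one. Nevertheless, the same rules emerge.

\begin{theorem}\label{fin}
Let $d\ge2$. If an SCC $F$ on $\cF$ satisfies \textit{efficiency}, \textit{convexity}, \textit{direction invariance}, \textit{outlier robustness} and \textit{translation neutrality}, then there is a quota function $q$, with $q(C)<1$ for every circuit $C$, such that
\[
\Int F(\mu)=\Int F^q(\mu)\quad\text{for every }\mu\in\cF.
\]
This interior is nonempty on a weakly dense set of profiles. Conversely, if $q$ is a quota function with $\sup_Cq(C)<1$, then $F^q$ is an SCC on $\cF$ satisfying the five axioms.
\end{theorem}

Unequal quotas allow a constitution to make some kinds of change harder than others. The following axiom, which corresponds to neutrality under reversal on the line, excludes this.

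\begin{itemize}
\item[] \textbf{Rotation neutrality}: Rotating the profile rotates the chosen set in the same way.
\end{itemize}

\begin{proposition}\label{sym}
If \textit{rotation neutrality} is added to either theorem, then $q$ can be taken to be a constant $\alpha$. The possible values are $0\le\alpha\le1/(d+1)$ on $\cM$, and $0\le\alpha<1/(d+1)$ on $\cF$.
\end{proposition}

\section{Concluding remarks}\label{remarks}
Under our axioms, a rule that may inspect the entire distribution of directions uses only the shares of voters in halfspaces, at least to determine the interior of its choice. We close with four comments on the assumptions.

\subsection{Invariance at the boundary only}
One may prefer to impose invariance only at boundary points, as on the line: if $x\in\partial F(\mu)$ and $V_x\mu'=V_x\mu$, then $x\in\partial F(\mu')$. Suppose that an SCC on $\cM$ has this property and is translation neutral. Suppose also that its values are compact convex sets with nonempty interior, and that it is continuous from total variation to the Hausdorff metric. Then $\Int F$ is a directional quantile rule.

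Indeed, continuity makes $\Int F$ outlier robust. If $V_x\mu=V_x\mu'$ and $x$ is interior to $F(\mu)$ but not to $F(\mu')$, then $x$ is a boundary point at some mixture of $\mu$ and $\mu'$. That mixture has the same view from $x$, a contradiction. Thus $\Int F$ is direction invariant, and Theorem \ref{dens} applies.

\subsection{Outcomes with empty interior}
Theorem \ref{fin} cannot assert equality of the sets, or even of their closures. Fix $0<\beta<\alpha<1/(d+1)$. Let $F(\mu)=F^\beta(\mu)$ if some line carries mass greater than $1-\beta$, and let $F(\mu)=F^\alpha(\mu)$ otherwise. In the first case $F^\beta(\mu)$ lies on that line. Hence $x$ is chosen exactly when either $x\in F^\alpha(\mu)$, or $x\in F^\beta(\mu)$ and some line through $x$ carries mass greater than $1-\beta$. It follows that all five axioms hold. The interiors are those of $F^\alpha$. At a two-peak profile whose smaller share lies in $(\beta,\alpha)$, however, $F$ selects a segment and $F^\alpha$ selects a point.

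\subsection{Tail invariance}
On the line, \citet{NY} use tail invariance, or independence from the smallest and largest peaks, to exclude fixed ballots at interior alternatives. We use translation neutrality because tail invariance does not suffice for this purpose. For $n=5$ and $K\ge3$, the rule
\[
\big[\operatorname{med}\{\tau_{(2)},a_2,\tau_{(3)}\},\ \tau_{(3)}\big]
\]
satisfies the axioms of their Theorem 2, with peaks counted with multiplicity, but it is not a quantile rule. The shift condition in Proposition \ref{line} excludes such rules and also makes peak-monotonicity redundant.

\subsection{A fixed number of voters}
Both theorems use arbitrarily small changes in population shares. With a fixed number of equally weighted voters, outlier robustness is vacuous, and the geometric median satisfies all our axioms. We do not obtain a spatial classification in that setting.

\appendix
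\begin{center}\Large\textbf{Appendix}\end{center}
\numberwithin{lemma}{section}

\section{Omitted Proofs}
We start with three observations.

First, $F^q$ has the five properties of Section \ref{axioms} on both domains. It is convex-valued because it is the increasing union, as $\varepsilon\downarrow0$, of the convex sets $\bigcap_u\{x\mid\mu(H(x,u))\ge q(u)+\varepsilon\}$. The other properties are immediate.

Second, let $\cO_q$ be the set of all profiles with $\mu(\ip up>0)>q(u)$ for every $u\in S$. The difference of the two sides is jointly lower semicontinuous in $(u,\mu)$, where profiles carry the topology of weak convergence. Since $S$ is compact, its infimum over $u$ is attained and $\cO_q$ is weakly open. Consequently,
\begin{equation}\label{int}
\Int F^q(\mu)=\{x\mid\mu-x\in\cO_q\}.
\end{equation}
For the inclusion $\subseteq$, note that $x+ru\in F^q(\mu)$ for small $r>0$. On $\cM$, hyperplanes are null, so the set in \eqref{int} is $F^q(\mu)$ itself.

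Third, let $U$ be a connected, relatively open subset of a convex set in a locally convex space, and let $D$ be a dense convex subset of that convex set. Then
\begin{equation}\label{poly}
U\cap D\text{ is polygonally connected.}
\end{equation}
Indeed, any two of its points are joined by a finite chain of overlapping, relatively open convex subsets of $U$, and each overlap meets $D$.

\begin{lemma}\label{nonempty}
Let $q$ be a quota function.
\begin{enumerate}
\item[(a)] If $q(C)\ge1$ for a circuit $C$, there is $\mu\in\cF$ such that $F^q$ is empty at every profile obtained from $\mu$ by moving all voters sufficiently little.
\item[(b)] $F^q$ is nonempty throughout $\cM$ if and only if \eqref{feas} holds.
\item[(c)] If $\sup_Cq(C)<1$, then $F^q$ is nonempty throughout $\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $C=\{u_i\}$. For each $i$, choose $p_i$ with $\ip{u_j}{p_i}<0$ for all $j\ne i$, and give it mass $q(u_i)/q(C)$. Then $\mu(H(0,u_i))\le q(u_i)$ for all $i$, also after small moves. Every $x$ has $\ip{u_i}x\ge0$ for some $i$, and so is rejected.

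(b) If $q(u)+q(-u)\ge1$, then $F^q$ is empty on $\cM$. If $q(C)>1$ and $q$ is positive on $C$, the inequalities in (a) are strict. They survive convolution with a narrow Gaussian. Hence \eqref{feas} is necessary.

Conversely, fix $\mu\in\cM$ and let $J=\{(u,t)\in S\times\R\mid\mu(\ip up\ge t)\le q(u)\}$. This set is closed and is stable under increasing $t$. Since $\max q<1$, the coordinate $t$ is bounded below on it. A point $x$ is chosen if $\ip ux<t$ on $J$, so we may assume $J\ne\emptyset$. If $0\notin\overline{\conv}\,J$, separation gives $a\ge0$ and $x$ with $\inf_J(at-\ip ux)>0$. Increasing $a$ slightly, we may take $a>0$, and then $x/a$ is chosen.

Otherwise, Carath\'eodory's theorem, compactness of $S$ and the lower bound on $t$ give finitely many $(u_i,t_i)\in J$ and convex weights $\theta_i$ with $\sum\theta_iu_i=0$ and $\sum\theta_it_i\le0$. By minimizing the last sum at a vertex of the polytope of such weights, we may assume that the $u_i$ form a circuit $C$. The halfspaces $\{\ip{u_i}p\ge t_i\}$ cover $\R^d$, and each has positive mass at most $q(u_i)$. Thus $q$ is positive on $C$ and $q(C)\ge1$. If $|C|\ge3$, two of the halfspaces overlap in an open set, so $q(C)>1$. In either case \eqref{feas} fails.

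(c) Choose $\varepsilon>0$ with $q(C)+(d+1)\varepsilon\le1$ for all $C$. Let $t(u)$ be the largest $t$ with $\mu(\ip up\ge t)\ge q(u)+\varepsilon$. It suffices to solve $\ip ux\le t(u)$ for all $u$. If this is impossible, compactness, Farkas' lemma and the same vertex argument give a circuit whose open halfspaces $\{\ip up>t(u)\}$ cover $\R^d$. Each has mass less than $q(u)+\varepsilon$, a contradiction.
\end{proof}

The next lemma shows that a rejected profile can be smoothed and remain rejected. We say that a random vector belongs to a set of profiles if its distribution does.

\begin{lemma}\label{smooth}
Let $\mathcal D$ be either $\cM$ or the set of all profiles with no atom at $0$. Let $\cO$ be a set of profiles in which membership, within $\mathcal D$, depends only on the view from $0$. Suppose that $\{x\mid\mu-x\in\cO\}$ is convex for each $\mu\in\mathcal D$. Then, for every $\mu\in\mathcal D\setminus\cO$ and $r>0$, there is a smooth probability density $k$ supported in $[-r,r]^d$ with $\mu*k\notin\cO$.
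\end{lemma}

\begin{proof}
Let $Y$ have distribution $\mu$. Let $h$ be independent of $Y$, with a smooth density supported in $[r/2,r]$. Then $Y/h\notin\cO$. By convexity, one of $Y/h\pm e_1$ lies outside $\cO$, and hence so does one of $Y\pm he_1$. All these vectors belong to $\mathcal D$. Repeat with $e_2,\dots,e_d$ and independent copies of $h$.
\end{proof}

\subsection{Proof of Theorem \ref{dens}}
We identify densities with the measures they define. Let $\cN$ be the set of almost everywhere positive probability densities with respect to the uniform distribution on $S$, with the $L^1$ topology. Put $S_u=\{w\in S\mid\ip uw>0\}$ and
\[
\cN_q=\{\nu\in\cN\mid\nu(S_u)>q(u)\text{ for all }u\in S\}.
\]
This set is convex and open in $\cN$. For $\rho\in L^1(\R^d)$, the view has density
\[
V_x\rho(w)=\operatorname{area}(S)\int_0^\infty\rho(x+rw)\,r^{d-1}\,dr.
\]
It is jointly continuous in $(x,\rho)$ for the $L^1$ norms. Let $g$ be the standard Gaussian density, and put $\Lambda\nu(p)=\nu(s(p))g(p)$. Then $\Lambda$ is an $L^1$ isometry and $V\Lambda\nu=\nu$.

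Both theorems rest on the following lemma.

\begin{lemma}\label{key}
Let $Z$ be a nonempty, connected, open subset of $\cN$. Suppose that $\{x\mid V_x\mu\in Z\}$ is convex for every $\mu\in\cM$. Then $Z=\cN_q$ for the quota function $q(u)=\inf_{\nu\in Z}\nu(S_u)$.
\end{lemma}

\begin{proof}
The function $q$ takes values in $[0,1)$, and it is upper semicontinuous as an infimum of continuous functions. Since $Z$ is open, the infimum is not attained. Thus $Z\subseteq\cN_q$. We prove the reverse inclusion in five steps.

\medskip\noindent\underline{\textit{Step 1: Distant voters.}}
Let $\beta\in L^1(S)$ be positive almost everywhere and let $\rho\in L^1(\R^d)$ be nonnegative, with masses summing to one. We claim that
\begin{equation}\label{far}
\{y\mid\beta+V_y\rho\in Z\}\text{ is convex.}
\end{equation}
Let $y_1,y_2$ belong to this set and let $y_0\in[y_1,y_2]$. Define $\mu_k\in\cM$ by $\mu_k(p)=\rho(p)+k^{-d}\Lambda\beta((p-y_0)/k)$. Then
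\[
V_y\mu_k=V_y\rho+V_{(y-y_0)/k}\Lambda\beta.
\]
For large $k$ this lies in $Z$ at $y_1$ and $y_2$, and hence at $y_0$, where it equals $\beta+V_{y_0}\rho$.

\medskip\noindent\underline{\textit{Step 2: A distance function.}}
Let $E$ be the Sobolev space $H^{d+1}(S)$ with a rotation-invariant inner product. It embeds compactly in $C^1(S)$, and smooth functions are dense in it. Let $E_0$ be the subspace of functions with mean zero, let $A=1+E_0$, and let $A_+$ be the open convex set of strictly positive members of $A$. The set $\Omega=Z\cap A_+$ is open in $A$ and $L^1$-dense in $Z$. It is polygonally connected by \eqref{poly}.

For $\nu\in A$, let $\delta(\nu)$ and $\delta_+(\nu)$ be the distances in $E$ from $\nu$ to $A\setminus\Omega$ and to $A\setminus A_+$. Then $\delta\le\delta_+$, and $\delta_+$ is concave on $A_+$. Weak convergence in $E$ implies uniform convergence, so $A\setminus\Omega$ is weakly sequentially closed. Hence each $\nu\in\Omega$ has a nearest point $\nu^*\in A\setminus\Omega$. Put $n=(\nu-\nu^*)/\delta(\nu)$.

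\medskip\noindent\underline{\textit{Step 3: Normals are hemispheres.}}
We claim that there is a constant $c>0$ such that, whenever $\nu^*\in A_+$, some $u\in S$ satisfies
\begin{equation}\label{normal}
\ip n\eta_E=c\,\eta(S_u)\quad\text{for all }\eta\in E_0.
\end{equation}
We use the fact that sums of quasiconcave functions are rarely quasiconcave, a theme of \citet{DK}.

Define a Schwartz distribution on $\R^d$ by $T(\rho)=\ip n{V\rho}_E$ for $\rho\in C_c^\infty(\R^d)$. If $\rho_r(p)=r^{-d}\rho(p/r)$, then $T(\rho_r)=T(\rho)$. Differentiating in $r$ gives
\begin{equation}\label{euler}
T(\operatorname{div}(p\rho))=0.
\end{equation}

For $\rho\ge0$, the function $y\mapsto T(\rho(y+\cdot))$ is quasiconcave. To see this, suppose that its values at $y_1$ and $y_2$ both exceed its value at some $y_0\in[y_1,y_2]$. For small $\varepsilon>0$, the two points $\nu^*+\varepsilon(V_{y_i}\rho-V_{y_0}\rho)$ then lie in the open ball of radius $\delta(\nu)$ about $\nu$, and hence in $Z$. Also $\beta=\nu^*-\varepsilon V_{y_0}\rho$ is positive. Applying \eqref{far} to $\beta$ and $\varepsilon\rho$ gives $\nu^*\in Z$, a contradiction. In particular,
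\begin{equation}\label{second}
\rho\ge0\ \text{ and }\ T(\partial_v\rho)=0\quad\Longrightarrow\quad T(\partial_v^2\rho)\le0.
\end{equation}

Call $v$ \textit{mixed} if $T(\partial_v\rho)$ takes both signs on nonnegative test functions. Let $v$ be mixed and $\rho\ge0$. Choose $\rho'\ge0$ with $T(\partial_v\rho')=-T(\partial_v\rho)$. Applying \eqref{second} to $r\rho_r+\rho'$ gives
\[
r^{-1}T(\partial_v^2\rho)+T(\partial_v^2\rho')\le0.
\]
Letting $r\downarrow0$, we obtain $T(\partial_v^2\rho)\le0$.

Suppose that a mixed vector exists. Mixed vectors form an open set, so there is a basis of them. In the coordinates of this basis, $T(\Delta\rho)\le0$ for all $\rho\ge0$. In the same coordinates, take a nonnegative test function $\chi(p)=\theta(|p|^2)$ that is positive near $0$. Since $\Delta\chi=\operatorname{div}(2\theta'(|p|^2)p)$, equation \eqref{euler} gives $T(\Delta\chi)=0$. Every test function $\rho$ supported near $0$ satisfies $M\chi\pm\rho\ge0$ for some $M$, so $T(\Delta\rho)=0$. By Weyl's lemma, $T$ is a smooth function near $0$. Invariance under dilations now makes $T$ constant, so no vector is mixed. This is a contradiction.

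Since no vector is mixed, the vectors $T(\nabla\rho)$ with $\rho\ge0$ lie on a single ray. Hence there is $u\in S$ with $\partial_vT=0$ for all $v\perp u$, and $T$ depends only on $t=\ip up$. Equation \eqref{euler} reads $tT'=0$, so $T'$ is a multiple of the Dirac mass. Thus $T=a+c\,\mathbf 1_{\{t>0\}}$. Every smooth function on $S$ is the view of a test function, so \eqref{normal} follows by density. Since $\|n\|_E=1$, we have $c\ne0$. Replacing $u$ by $-u$ if necessary, we have $c>0$. Finally, $1/c$ is the norm of $\eta\mapsto\eta(S_u)$ on $E_0$, which does not depend on $u$.

\medskip\noindent\underline{\textit{Step 4: $\delta$ is concave on every segment in $\Omega$.}}
Let $L\subseteq E_0$ be spanned by the direction of the segment and the mean-zero polynomials of degree at most two. Restrict $\delta$ to the part of $\Omega$ in the translate of $L$ that contains the segment. It is locally semiconcave there, being an infimum of distances to points that stay away from the argument.

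We use Alexandrov's theorem in the following form \citep[Theorem 14.25]{Villani}. At almost every point $\nu$, a locally semiconcave function $\delta$ of finitely many variables has a second-order Taylor expansion with a symmetric Hessian $Q$, and every supergradient at $\nu+\zeta$ equals $D\delta(\nu)+Q(\zeta,\cdot)+o(\|\zeta\|)$. Moreover, $Q$ is the absolutely continuous part of the distributional Hessian. The singular part is negative semidefinite by semiconcavity. It therefore suffices to prove $Q\le0$ at each such $\nu$.

If $\delta(\nu)=\delta_+(\nu)$, this follows from $\delta\le\delta_+$ and the concavity of $\delta_+$. Otherwise, for small $\zeta\in L$, the nearest points of $\nu+\zeta$ lie in $A_+$. By Step 3, there is $u(\zeta)\in S$ such that $\eta\mapsto c\,\eta(S_{u(\zeta)})$ is a supergradient at $\nu+\zeta$. With $u=u(0)$, we obtain
\begin{equation}\label{hess}
c\,\eta(S_{u(\zeta)})-c\,\eta(S_u)=Q(\zeta,\eta)+o(\|\zeta\|)\qquad(\eta\in L).
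\end{equation}
For $z\in\R^d$, let $\xi_z(w)=c'\ip zw$, where $c'>0$ is chosen so that $c\,\xi_z(S_{u'})=\ip z{u'}$ for all $u'\in S$. Taking $\eta=\xi_z$ in \eqref{hess} gives
\[
\ip z{u(\zeta)-u}=Q(\zeta,\xi_z)+o(\|\zeta\|).
\]
Now fix $\eta\in L$, and let $v\perp u$ be the gradient at $u$ of the $C^1$ function $u'\mapsto c\,\eta(S_{u'})$ on $S$. The last two displays imply $Q(\zeta,\eta)=Q(\zeta,\xi_v)$ for every $\zeta\in L$. By symmetry,
\[
Q(\eta,\eta)=Q(\eta,\xi_v)=Q(\xi_v,\xi_v).
\]

Suppose that this number is positive. Fix $0<\varepsilon<\min\nu^*$ and put $\nu_t=\nu+\varepsilon(V_{tv}g-1)$. If $R$ is the length of a standard Gaussian vector, then
\[
V_{tv}g(w)=\mathbb E\exp\big(-tR\ip vw-t^2|v|^2/2\big).
\]
Hence $\nu_t=\nu+t\eta_1+t^2\eta_2+O(|t|^3)$ in $E$, where $\eta_1$ is a nonzero multiple of $\xi_v$ and $\eta_2\in L$. Since $v\perp u$, we have $V_{tv}g(S_u)=1/2$ for all $t$, so $\eta_1(S_u)=\eta_2(S_u)=0$. As $\delta$ is Lipschitz on $A$,
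\[
\delta(\nu_t)=\delta(\nu)+\tfrac12t^2Q(\eta_1,\eta_1)+o(t^2)>\delta(\nu)
\]
for small $t\ne0$. The point $\nu^*-\varepsilon+\varepsilon V_{tv}g$ is at distance $\delta(\nu)$ from $\nu_t$, so it lies in $Z$ for small $t$ of either sign. By \eqref{far}, it also lies in $Z$ at $t=0$, where it equals $\nu^*$. This contradiction proves $Q\le0$.

\medskip\noindent\underline{\textit{Step 5: From local to global.}}
We first show that $\Omega$ is convex, by the continuation argument familiar from the Tietze--Nakajima theorem. Suppose that $[a,b]\cup[b,b']\subseteq\Omega$, and let $m>0$ be the minimum of $\delta$ on this set. Put $b_t=(1-t)b+tb'$. The set of $t\in[0,1]$ with $[a,b_t]\subseteq\Omega$ is open and contains $0$. It is also closed, because Step 4 gives $\delta\ge m$ on each such segment. Thus $[a,b']\subseteq\Omega$, and polygonal connectedness gives convexity.

Next, $A_+\cap\cN_q\subseteq\Omega$. Otherwise, the convex set $A_+\cap\cN_q$ contains a boundary point $\bar\nu$ of $\Omega$. Take $\nu_k\in\Omega$ tending to $\bar\nu$ in $E$. Their nearest points $\nu_k^*$ also tend to $\bar\nu$, and so eventually lie in $A_+$. Let $u_k$ be given by Step 3. A closed hyperplane supporting $\Omega$ at $\nu_k^*$ also supports the ball of radius $\delta(\nu_k)$ about $\nu_k$, so it is the tangent hyperplane of that ball. Hence $\nu(S_{u_k})\ge\nu_k^*(S_{u_k})$ for all $\nu\in\Omega$, and by density $q(u_k)\ge\nu_k^*(S_{u_k})$. At a limit point $u$ of $(u_k)$, upper semicontinuity gives $q(u)\ge\bar\nu(S_u)$, a contradiction.

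Finally, suppose that $\nu\in\cN_q\setminus Z$. Apply Lemma \ref{smooth} to $\Lambda\nu$ and the set $\{\mu\in\cM\mid V\mu\in Z\}$. For small $r$, the view of $\Lambda\nu*k$ lies in $\cN_q\setminus Z$. But $\Lambda\nu*k$ is positive and smooth, and all its derivatives decay rapidly. Its view therefore belongs to $A_+$, contrary to the preceding paragraph.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dens}]
The if part follows from the first observation and Lemma \ref{nonempty}(b). For the only if part, let $Z=\{\nu\in\cN\mid0\in F(\Lambda\nu)\}$. By direction invariance and translation neutrality, $x\in F(\mu)$ if and only if $V_x\mu\in Z$. By outlier robustness, $Z$ is open. The set $\{(x,\mu)\mid x\in F(\mu)\}$ is therefore open in $\R^d\times\cM$. It has nonempty convex fibers over the connected space $\cM$, so it is connected. Its continuous image $Z$ is connected as well. Lemma \ref{key} gives $F=F^q$, and Lemma \ref{nonempty}(b) gives \eqref{feas}.
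\end{proof}

\subsection{Proof of Theorem \ref{fin}}
The converse statement follows from the first observation and Lemma \ref{nonempty}(c). Let $F$ satisfy the five axioms on $\cF$. Let $\cO$ be the set of all profiles having a weak neighborhood $U$ such that $0\in F(\mu)$ for every $\mu\in U\cap\cF$. For any profile $\lambda$, put
\[
G(\lambda)=\{x\mid\lambda-x\in\cO\}.
\]
Then $\cO$ is weakly open, and $G(\lambda)$ is open and convex. The next two lemmas allow us to apply Lemma \ref{key} to $G$.

\begin{lemma}\label{extend}
We have $G(\mu)=\Int F(\mu)$ for $\mu\in\cF$. Among profiles with no atom at $0$, membership in $\cO$ depends only on the view from $0$.
\end{lemma}

\begin{proof}
For the first claim, all random variables are defined on $[0,1]$ and take finitely many values. Call $Y$ \textit{accepted} if $F$ chooses $0$ at its distribution. Multiplication by a positive random variable $h$ preserves acceptance. Dividing by $h$ and using convexity, we find that
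\begin{equation}\label{rank}
Y\text{ and }Y+hv\text{ accepted}\quad\Longrightarrow\quad Y+thv\text{ accepted for }0\le t\le1,
\end{equation}
for any constant vector $v$.

Suppose that $Y-rv$ and $B=Y+rv$ are accepted, where $r>0$ is constant. We show that $Y+hv$ is accepted for every random $h$ with $|h|<r$. By outlier robustness, we can divide $[0,1]$ into intervals $I_1,\dots,I_m$ such that $B$ stays accepted after any change on a single interval. Choose $\theta\in(0,1)$ with $r-h<2r\theta^{m-1}$ everywhere. For $0\le j\le m$, define
\[
b_j=\begin{cases}\theta^{j-m}(r-h)&\text{on }I_1\cup\dots\cup I_j,\\ 2r\theta^j&\text{elsewhere.}\end{cases}
\]
Then $b_j<b_{j-1}$ everywhere, and $b_j=\theta b_{j-1}$ outside $I_j$. Thus
\[
B_j=B-\frac{b_j-\theta b_{j-1}}{1-\theta}\,v
\]
is accepted. Moreover, $B_j-(B-b_{j-1}v)$ is a positive random multiple of $v$, and
\[
B-b_jv=\theta(B-b_{j-1}v)+(1-\theta)B_j.
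\]
Starting from $B-b_0v=Y-rv$ and applying \eqref{rank} repeatedly, we conclude that $B-b_mv=Y+hv$ is accepted.

Now let $0\in\Int F(\mu)$. Apply outlier robustness at the vertices of a small cube. By convexity, there are $r,\varepsilon>0$ such that $[-r,r]^d\subseteq F(\mu')$ whenever $\mu'\in\cF$ is within $\varepsilon$ of $\mu$ in total variation. If $Y$ has such a distribution $\mu'$, the preceding argument, used one coordinate at a time, shows that $Y+W$ is accepted for every $W$ with $\|W\|_\infty<r$. Every member of $\cF$ that is weakly close enough to $\mu$ arises in this way: to obtain $\mu'$, move its mass near each atom of $\mu$ onto that atom. Hence $\mu\in\cO$. By translation, $\Int F(\mu)\subseteq G(\mu)$. The reverse inclusion holds because $G(\mu)$ is an open subset of $F(\mu)$.

For the second claim, suppose that $\lambda$ and $\lambda'$ have no atom at $0$, that $V\lambda=V\lambda'$, and that $\lambda'\notin\cO$. Choose $\mu_k\in\cF$ converging weakly to $\lambda'$ with $0\notin F(\mu_k)$. Then $V\mu_k\to V\lambda$ weakly. On a suitable probability space, there are $Y$ with distribution $\lambda$ and $W_k$ with distributions $V\mu_k$ such that $W_k\to s(Y)$ almost surely. Take positive, finitely valued $h_k\to|Y|$. The distribution of $h_kW_k$ has finite support and view $V\mu_k$, so $0$ is rejected there. These distributions converge weakly to $\lambda$. Hence $\lambda\notin\cO$.
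\end{proof}

So far $\cO$ could be empty. To exclude this, we use a theorem of \citet{Browder}: if $B\subseteq\R^d$ is a closed ball and $\Phi:[0,1]\times B\to B$ is continuous, then $\{(t,y)\mid\Phi(t,y)=y\}$ has a connected subset meeting both $t=0$ and $t=1$.

\begin{lemma}\label{conn}
For any $\mu\in\cF$ and $r>0$, there is $\kappa\in\cF$ supported in $[-r,r]^d$ with $G(\mu*\kappa)\ne\emptyset$. Moreover, $\cO$ is connected.
\end{lemma}

\begin{proof}
Fix $\mu_0,\mu_1\in\cF$ and $r>0$. For $y\in\R^d$, round each coordinate independently to an adjacent multiple of $r$, preserving its mean. Let $\kappa_y$ be the resulting distribution, and put
\[
\mu_{t,y}=\big((1-t)\mu_0+t\mu_1\big)*\kappa_y.
\]
This family is continuous in total variation, and $\mu_{t,y+z}=\mu_{t,y}+z$ for $z\in r\mathbb Z^d$.

By outlier robustness, $[0,1]\times[0,r]^d$ is covered by finitely many bounded open subsets $U_j$ of $[0,1]\times\R^d$, each with a point $x_j$ that is chosen at $\mu_{t,y}$ throughout $U_j$. Translating these sets and points by $r\mathbb Z^d$ gives a countable, locally finite cover of $[0,1]\times\R^d$ with the same property. Take a subordinate partition of unity $(\varphi_j)$, and put $f=\sum_j\varphi_jx_j$. Then $|f(t,y)-y|\le M$ for some $M>0$.

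Choose $x$ outside the convex hull of every set of at most $d$ of the points $x_j$. This excludes only a null set. If $f(t,y)=x$, then by Carath\'eodory's theorem $x$ is interior to $\conv\{x_j\mid\varphi_j(t,y)>0\}$. Hence $x\in\Int F(\mu_{t,y})=G(\mu_{t,y})$. Apply Browder's theorem to $\Phi(t,y)=x+y-f(t,y)$ on the ball of radius $M$ about $x$. We obtain a connected subset of $\cO$ containing $\mu_{0,y_0}-x$ and $\mu_{1,y_1}-x$ for some $y_0,y_1$. Taking $\mu_0=\mu$ and $\kappa=\kappa_{y_0}-y_0$ proves the first claim.

Now suppose that $\mu_0,\mu_1\in\cO$, and fix convex neighborhoods of them within $\cO$. If $r$ is small enough, $\mu_{i,y}-y$ lies in the neighborhood of $\mu_i$ for every $y$. Thus $x$ and $y_i$ both lie in the convex set $G(\mu_{i,y_i})$, and the segment between them gives a path in $\cO$ from $\mu_{i,y_i}-x$ to that neighborhood. Hence $\mu_0$ and $\mu_1$ lie in the same component of $\cO$. Components are open and $\cF$ is weakly dense, so there is only one.
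\end{proof}

\begin{proof}[Proof of Theorem \ref{fin}]
Let $Z=\{\nu\in\cN\mid\Lambda\nu\in\cO\}$, an open subset of $\cN$. By Lemma \ref{extend}, $Z=V(\cO\cap\cM)$, and $\{x\mid V_x\mu\in Z\}=G(\mu)$ for $\mu\in\cM$. Since $\cM$ is convex and weakly dense, Lemma \ref{conn} and \eqref{poly} show that $Z$ is nonempty and polygonally connected. Lemma \ref{key} gives $Z=\cN_q$, that is,
\begin{equation}\label{agree}
\cO\cap\cM=\cO_q\cap\cM.
\end{equation}
It remains to transfer this equality to $\cF$.

Let $\mu\in\cO\cap\cF$, and suppose that $\mu(\ip up>0)\le q(u)$ for some $u$. By efficiency, $0$ is interior to $\conv\supp\mu$, so $q(u)>0$. Spread each atom over a small nearby ball, placing the ball inside $\{\ip up<0\}$ whenever the atom has $\ip up\le0$. Then mix in a small share of a Gaussian that gives $\{\ip up>0\}$ mass at most $q(u)$. The result lies in $\cO\cap\cM$ but not in $\cO_q$, contrary to \eqref{agree}. By \eqref{int}, $G(\mu)\subseteq\Int F^q(\mu)$ on $\cF$.

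Conversely, suppose that $\mu\in\cF$ has no atom at $0$ and lies in $\cO_q\setminus\cO$. Lemma \ref{smooth} gives a smooth, compactly supported density $\lambda\in\cO_q\setminus\cO$. Put
\[
\lambda_\varepsilon(p)=\varepsilon^{-d}\lambda(p/\varepsilon),\qquad\lambda'=(1-\varepsilon)\lambda+\varepsilon\lambda_\varepsilon.
\]
Since $V\lambda'=V\lambda$, we have $\lambda'\notin\cO$. For small $\varepsilon$, every $y$ with $\lambda_\varepsilon(y)>0$ satisfies $\lambda'-y\in\cO_q$, because $\cO_q$ is weakly open. The view $V_y\lambda'$ has a strictly positive density, because $\lambda'$ is positive near $y$. It therefore lies in $\cN_q=Z$, and Lemma \ref{extend} gives $y\in G(\lambda')$. Since $\lambda\in\cO_q$, there is such a point $y$ in every halfspace $\{\ip up>0\}$. The convex hull of these points thus contains $0$, so $0\in G(\lambda')$, a contradiction.

For $\mu\in\cF$, the convex set $G(\mu)$ therefore contains all but finitely many points of the open set $\Int F^q(\mu)$, and hence all of them. This proves $\Int F=\Int F^q$. Lemma \ref{conn} gives the density statement. Together with Lemma \ref{nonempty}(a), it also gives $q(C)<1$ for every circuit.
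\end{proof}

\subsection{Proof of Proposition \ref{sym}}
\begin{proof}
In both proofs, rotation neutrality makes $Z$ invariant under rotations. Hence $q(u)=\inf_{\nu\in Z}\nu(S_u)$ is a constant $\alpha$. The largest circuits have $d+1$ elements. The conditions of the two theorems therefore reduce to $(d+1)\alpha\le1$ and $(d+1)\alpha<1$, respectively. Each $F^\alpha$ is rotation neutral.
\end{proof}

\section{Independence of axioms}
Fix $\alpha=1/(d+2)$. Each rule below violates the named axiom and satisfies the other axioms of the theorem for its domain.

\begin{description}
\item[\textit{Efficiency}:] On $\cF$, let $F(\mu)=\R^d$.

\item[\textit{Convexity}:] On $\cF$, let $F(\mu)=\supp\mu$. On $\cM$, choose the points $x$ with $\alpha/2<\min_u\mu(H(x,u))<\alpha$. At the standard Gaussian they form a spherical shell.

\item[\textit{Direction invariance}:] On $\cF$, take the Minkowski average of $F^0(\mu)$ and $F^\alpha(\mu)$. At a two-peak profile with one share below $\alpha$, it selects half of the segment, although all points strictly between the peaks have the same view. On $\cM$, add the unit ball to $F^\alpha(\mu)$. This rule does not commute with dilations, as every direction-invariant, translation-neutral rule does.

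\item[\textit{Outlier robustness}:] On either domain, choose the geometric medians, that is, the points $x$ with $\big|\int s(p-x)\,d\mu(p)\big|\le\mu(\{x\})$. This set never has an interior point.

\item[\textit{Translation neutrality}:] On either domain, choose the points $x\in\conv\supp\mu$ with $x_1\le0$ or $\mu(H(x,e_1))>\alpha$.
\end{description}

\end{document}
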